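\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\ch}{\mathrm{ch}}

\begin{document}
\title{Tight Limits of Staircase Access Policies for QoS Provisioning over Unequal or Dependent Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hardware constrained Dynamic Spectrum Access (DSA), a secondary user must decide when to stop sensing and start transmitting. Vassilaras and Alexandropoulos showed that, for independent and identical channels, the queuing delay exponent is maximized by a policy whose decision matrix is a monotone staircase. They left unequal and dependent channels open. We determine the worst-case factor by which staircase policies reduce the admissible traffic on such channels. We consider independent and identically distributed periods of $K$ slots, $K-1$ channels sensed in a prescribed order, policies that do not observe the queue, and a fixed target delay exponent $\delta$. As $K$ grows, the factor is $(1+o(1))(3\delta K/(4\ln K))^{1/3}$ for independent channels, $\Theta(\ln K)$ for exchangeable channels, and $\sqrt K/2+O(1)$ for arbitrary channels. The last lower bound holds with equal idle probabilities, for every decision matrix and every fixed sensing order. All three upper bounds are attained by the best of $K-1$ explicit staircases, even against a user who knows the channel states in advance.
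\end{abstract}

\section{Introduction}\label{sec:intro}
A Secondary User (SU) in a Cognitive Radio (CR) network has to find idle spectrum before using it. If its radio examines one channel at a time and cannot transmit meanwhile, every measurement shortens the transmission that follows. The rule that ends the search thus determines the Quality of Service (QoS) that the SU can offer. Such rules are often designed by proving that an optimal rule has a simple form, and then searching among rules of that form. The proof may require independent and identically distributed (i.i.d.) channels, whereas primary users load some bands more than others and often occupy several bands together. A designer then needs to know how much the simple form can cost.

In \cite{Jia}, sensing under these hardware constraints was formulated as an optimal stopping problem with mean throughput as the objective. The authors of \cite{VA} replaced throughput by the Large Deviations (LD) exponent of the queuing delay. For i.i.d.\ channels, they reduced the policies to decision matrices indexed by the numbers of sensed and idle channels, showed that the optimal matrix is monotone along rows and columns, and gave two algorithms that search such matrices. They deferred unequal and dependent idle probabilities to future work. Effective capacity \cite{WuNegi} was analyzed for CR links in \cite{Akin}, and delay optimal access to Markov channels in \cite{Chen}. For heterogeneous channels, the sensing order was optimized for throughput in \cite{Jiang} and for discovery delay in \cite{Kim}. In \cite{Ewaisha}, a throughput optimal stopping rule was derived under a delay constraint. Comparisons between stopping rules and an observer who knows the future are called prophet inequalities \cite{HillKertz}, and classically concern the expected reward. A worst-case square root law is known for online search among bounded prices \cite{ElYaniv}, and we borrow its idea of balancing the risks of stopping early and late. We know of no earlier bound on the loss of the policies of \cite{VA} outside the i.i.d.\ model.

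In this paper, we determine how far the structure found in \cite{VA} can be carried. We call its monotone matrices \emph{staircase policies}, and we measure a policy by the traffic it admits at a fixed delay exponent $\delta$. As in \cite{VA}, periods are i.i.d., the sensing order is prescribed, and policies do not observe the queue. Channels are i.i.d.\ exactly when they are both independent and exchangeable, so we drop either assumption or both. For $K$ slots per period and $K-1$ channels, the best staircase loses the following factors in the worst case as $K\to\infty$:
\begin{itemize}
\item $(1+o(1))\big(3\delta K/(4\ln K)\big)^{1/3}$ for independent channels (Theorem~\ref{th:ind});
\item $\Theta(\ln K)$ for exchangeable channels (Theorem~\ref{th:ex});
\item $\sqrt K/2+O(1)$ for arbitrary channels (Theorem~\ref{th:all}).
\end{itemize}
Hence no search over staircases has a constant approximation factor once either assumption is removed. The first loss is tied to the prescribed order, while the other two survive any fixed reordering of the channels.

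\section{Problem Formulation}\label{sec:problem}
We use the model of \cite{Jia,VA}. A period has $K$ slots, and the channels $\ch_1,\ldots,\ch_W$ are sensed in this order, one per slot. An SU that stops after $k$ slots with $s$ idle channels serves $s(K-k)$ packets, where the rate of one channel is normalized to one packet per slot. We take $W=K-1$, the largest number of channels that can be of use. The pattern of idle channels is drawn independently in each period from a known joint law.

It is convenient to give $\ch_k$ the \emph{label} $u=K-k$, the number of slots left after it is sensed. Sensing then runs from label $W$ down to label $1$, where it must end. Let $X_u=1$ if the channel with label $u$ is idle and $X_u=0$ otherwise, and put
\[
p_u\triangleq\E X_u,\qquad N_u\triangleq\sum_{i\ge u}X_i .
\]
Stopping at $u$ serves $uN_u$ packets. We write $U$ for the largest label of an idle channel, with $U=0$ if all channels are busy.

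There are three nested classes of policies:
\begin{itemize}
\item A \emph{relaxed policy} is any stopping rule based on the outcomes observed in the current period.
\item A \emph{matrix policy} decides from the state $(u,N_u)$ alone.
\item A \emph{staircase policy} stops as soon as $N_u\ge b_u$, for thresholds $1=b_1\le b_2\le\cdots\le b_W\le\infty$.
\end{itemize}
Staircases are the matrices that never stop early without an idle channel and have the two monotonicity properties in \cite[Theorems 1 and 2]{VA}. Both algorithms of \cite{VA} output staircases. The service of a policy $\bD$ in one period is denoted by $R_\bD$. It is at most
\[
R^*\triangleq\max_u\, uN_u ,
\]
the service of a \emph{clairvoyant} SU, which senses in the same order but knows the outcomes in advance.

The packets wait in an infinite first-in-first-out queue, and arrivals are independent of the channels. Let $\Lambda_A$ be the limiting log-moment generating function of the arrivals. We assume that it is finite and has positive slope at zero, so that it is convex and increases to infinity. When the arrivals are scaled by $\lambda>0$ and the service is distributed as $R$, set
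\[
\theta^*\triangleq\sup\{\theta\ge0:\ \Lambda_A(\lambda\theta)+\ln\E e^{-\theta R}\le0\}.
\]
The \emph{delay exponent} is $\Lambda_A(\lambda\theta^*)$. In the standard LD approximation, it is the rate at which $\Prob\{\text{delay}>D_{\max}\}$ decays with $D_{\max}$ \cite{Chang,WuNegi}. Maximizing it amounts to maximizing $\theta^*$, which is the objective of \cite{VA}.

Fix a target exponent $\delta>0$ and define
\begin{equation}\label{eq:vartheta}
\vartheta(R)\triangleq\inf\{\theta>0:\ \E e^{-\theta R}\le e^{-\delta}\}.
\end{equation}
When $\vartheta(R)$ is finite, equality holds in \eqref{eq:vartheta} at $\theta=\vartheta(R)$. Let $\theta_0=\Lambda_A^{-1}(\delta)/\lambda$. The target is met if and only if $\theta^*\ge\theta_0$. By convexity this means $\delta+\ln\E e^{-\theta_0R}\le0$, that is,
\[
\lambda\le\Lambda_A^{-1}(\delta)/\vartheta(R).
\]
So, for every arrival process, the restriction to staircases divides the admissible traffic by the same factor
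\begin{equation}\label{eq:loss}
L\triangleq\frac{\min_{\bD\text{ staircase}}\vartheta(R_\bD)}{\min_{\bG\text{ relaxed}}\vartheta(R_\bG)} .
\end{equation}
Drawing a policy at random in each period changes neither minimum, since $\E e^{-\theta R}$ is linear in the mixture.

We only consider \emph{feasible} laws, those with $\Prob\{U=0\}<e^{-\delta}$, since otherwise no traffic is admissible. For given $K$ and $\delta$, let $\Gamma_{\rm ind}$, $\Gamma_{\rm ex}$ and $\Gamma_{\rm all}$ be the suprema of $L$ over feasible laws that are, respectively, independent, exchangeable (invariant under permutations of the channels), and arbitrary.

\section{Bounding the Loss in Admissible Traffic}\label{sec:main}
Our upper bounds use only $W$ staircases. For $v=1,\ldots,W$, the policy $\bT_v$ has thresholds
\[
b_u=1\ \text{ for }u\le v,\qquad b_u=u\ \text{ for }u>v .
\]
We abbreviate its service to $R_v$. Each upper bound below is proved for the larger ratio
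\begin{equation}\label{eq:Lbar}
\overline L\triangleq\min_v\vartheta(R_v)\big/\vartheta(R^*)\ \ge\ L .
\end{equation}
For an integer $n\ge0$, let
\[
m(n)\triangleq\max_{u\in\mathbb Z}u(n+1-u)=\lfloor(n+1)^2/4\rfloor\ \ge\ n^2/4 .
\]

\begin{lemma}\label{lem:basic}
For every pattern of idle channels and every $v$:
\begin{enumerate}
\item[(a)] $R^*\le m(U)$.
\item[(b)] $R_v\ge vN_v$, and $R_v=U$ if $U\le v$.
\item[(c)] If $N_v\ge v$, then $R_v\ge m(N_1)$. In particular, $R_1\ge m(N_1)$ always holds.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) We have $N_u=0$ for $u>U$, and $N_u\le U+1-u$ for $u\le U$.

(b) If $\bT_v$ stops at $u>v$, then $s=N_u\ge u$, and
\[
us-vN_v\ge us-v(s+u-v)=(u-v)(s-v)\ge0 .
\]
Otherwise it stops at $v$, or $N_v=0$. If $1\le U\le v$, it stops at the first idle channel and serves $U$ packets.

(c) The policy stops at the largest $u$ with $N_u\ge u$. Since $N_{u+1}\le u$, the count $s=N_u$ is $u$ or $u+1$. Hence $us=m(s+u-1)\ge m(N_1)$. For $v=1$, the only remaining case is $N_1=0$, and $m(0)=0$.
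\end{IEEEproof}

We begin with independent channels. A staircase that accepts a single idle channel early in the period must also accept a single idle channel late in the period, even when more are about to follow. The first theorem gives the exact asymptotic cost of the staircase constraint.

\begin{theorem}\label{th:ind}
For every fixed $\delta>0$, as $K\to\infty$,
\[
\Gamma_{\rm ind}=(1+o(1))\,\rho_K,\qquad
\rho_K\triangleq\Big(\frac{3\delta K}{4\ln K}\Big)^{1/3}.
\]
\end{theorem}

\begin{IEEEproof}
\emph{Lower bound.} Put
\[
v=\lceil4\rho_K\rceil,\qquad\theta=\frac{\ln K}{3K},\qquad\eta=\theta\,m(v).
\]
Since $4\theta\rho_K^3=\delta$, we have $\eta\sim\delta/\rho_K$. Also $e^{-\theta W}\sim K^{-1/3}=o(\eta)$. Thus $q\triangleq e^{\eta}(e^{-\delta}-e^{-\theta W})$ lies in $(0,1)$ for large $K$, and $\delta+\ln q\sim\eta$.

Let $p_W=1-q$, let $p_u=1$ for $u\le v$, and let $p_u=0$ otherwise. This law is feasible. Let $\bG$ stop at once if $X_W=1$, and follow $\bT_1$ otherwise. By Lemma~\ref{lem:basic}(c),
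\[
\E e^{-\theta R_\bG}\le e^{-\theta W}+qe^{-\eta}=e^{-\delta},
\]
so $\vartheta(R_\bG)\le\theta$.

Now take any staircase $\bD$. If $b_v=1$, it serves exactly $v$ packets when $X_W=0$, which has probability $q$. Therefore
\[
\vartheta(R_\bD)\ge(\delta+\ln q)/v\sim\theta\,m(v)/v\sim\rho_K\theta .
\]
If $b_v\ge2$, it does not stop at any $u>v$. As $N_u\le v+2-u$ for $u\le v$, we always have $R_\bD\le m(v+1)$. Therefore
\[
\vartheta(R_\bD)\ge\delta/m(v+1)\sim\delta\theta/\eta\sim\rho_K\theta .
\]
This proves $L\ge(1-o(1))\rho_K$.

\emph{Upper bound.} Fix $\epsilon\in(0,1]$ and let $\rho=(1+\epsilon)\rho_K$. Suppose that some feasible independent law has $\overline L>\rho$. With $\theta=\vartheta(R^*)$, this means
\begin{equation}\label{eq:fail}
\E e^{-\rho\theta R_v}>e^{-\delta}=\E e^{-\theta R^*}\quad\text{for all }v .
\end{equation}
We will derive two bounds on $\theta K$ that are incompatible for large $K$. The $O(\cdot)$ and $o(\cdot)$ terms depend on $\delta$ and $\epsilon$, but not on the law.

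\emph{Step 1: the mean counts are small.} Let $\mu_u=\E N_u$ and $x=\rho\theta u$. By \eqref{eq:fail}, Lemma~\ref{lem:basic}(b) and independence,
\[
e^{-\delta}<\E e^{-xN_u}\le e^{-\mu_u(1-e^{-x})}\le e^{-\mu_ux/(1+x)} .
\]
Thus $\mu_ux<\delta(1+x)$. With $M\triangleq\delta/(\rho\theta)$, this reads
\begin{equation}\label{eq:mean}
u\mu_u<M+\delta u\quad\text{for all }u .
\end{equation}

\emph{Step 2: the late channels contribute little.} For real $w>0$, define
\[
Q_w\triangleq\max_{u<w}\ u\sum_{u\le i<w}X_i ,
\]
where $u$ and $i$ range over labels and an empty maximum is zero. Since $N_u=0$ for $u>U$,
\begin{equation}\label{eq:split}
R^*\le U\sum_{i\ge w}X_i+Q_w .
\end{equation}
From $e^\epsilon-1\le\epsilon(1+\epsilon)$ we get $\E e^{\epsilon X_i}\le e^{\epsilon(1+\epsilon)p_i}$. So $\exp\{\epsilon(N_u-(1+\epsilon)\mu_u)\}$ is a positive supermartingale as $u$ decreases, starting from the value $1$ before sensing begins. Let
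\[
Z=\max\big\{0,\ \max_u\,(N_u-(1+\epsilon)\mu_u)\big\}.
\]
The maximal inequality for supermartingales gives $\Prob\{Z\ge z\}\le e^{-\epsilon z}$, and hence $\E Z\le1/\epsilon$. By \eqref{eq:mean},
\[
Q_w\le\max_{u<w}uN_u\le(1+\epsilon)(M+\delta w)+wZ .
\]
With $C\triangleq2\delta+1/\epsilon$, we obtain
\begin{equation}\label{eq:Q}
\E Q_w\le(1+\epsilon)M+Cw .
\end{equation}

\emph{Step 3: an upper bound on $\theta K$.} By Lemma~\ref{lem:basic}(b), $R_W=U$. Hence \eqref{eq:fail} and Jensen's inequality give
\[
\E e^{-\rho\theta U}>\E e^{-\theta\E[R^*\mid U]} .
\]
So there is a value $u$ of $U$, of positive probability, with $\E[R^*\mid U=u]>\rho u$. Here $u\ge1$, because $U=0$ implies $R^*=0$. Lemma~\ref{lem:basic}(a) gives $\rho u<m(u)\le u(u+3)/4$, so $u>4\rho-3$.

On the event $\{U=u\}$, \eqref{eq:split} gives $R^*\le u+Q_u$, and $Q_u$ is independent of this event. By \eqref{eq:Q}, for large $K$,
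\[
(1+\epsilon)M>(\rho-1-C)u>(\rho-1-C)(4\rho-3).
\]
Substituting $M=\delta/(\rho\theta)$ and the value of $\rho$ yields
\begin{equation}\label{eq:small}
\theta K\le\frac{(1+\epsilon+o(1))\,\delta K}{4\rho^3}
=\frac{1+o(1)}{3(1+\epsilon)^2}\ln K .
\end{equation}

\emph{Step 4: a lower bound on $\theta K$.} Let $w=(\ln K)/(\rho\theta)$, and redefine
\[
q=\Prob\{U<w\}=\prod_{i\ge w}(1-p_i).
\]
Then $e^{-\delta}<\E e^{-\rho\theta U}\le q+1/K$, so $-\ln q\le\delta+O(1/K)$.

Put $y=e^{-\theta K}$. The weighted arithmetic-geometric mean inequality gives
\[
\E y^{X_i}=(1-y)(1-p_i)+y\ge(1-p_i)^{1-y}.
\]
We now use \eqref{eq:split} with $U\le K$, then independence, then Jensen's inequality:
\[
e^{-\delta}=\E e^{-\theta R^*}\ge\E e^{-\theta Q_w}\prod_{i\ge w}\E y^{X_i}
\ge e^{-\theta\E Q_w}q^{1-y}.
\]
By \eqref{eq:Q}, $\theta\E Q_w\le(2\delta+C\ln K)/\rho$. Taking logarithms,
\[
\delta\le(1-y)\delta+O\big((\ln K)/\rho\big).
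\]
Hence $y\le K^{-1/3+o(1)}$, that is, $\theta K\ge(1/3-o(1))\ln K$. This contradicts \eqref{eq:small} for large $K$. Since $\epsilon$ was arbitrary, the theorem follows.
\end{IEEEproof}

We next drop independence and keep full symmetry between the channels, so that the sensing order is irrelevant. The loss is now much smaller, but it is still unbounded.

\begin{theorem}\label{th:ex}
For all $K\ge2$ and $\delta>0$, $\Gamma_{\rm ex}\le16\ln(21K)$. For every fixed $\delta>0$, $\Gamma_{\rm ex}\ge(1/16-o(1))\ln K$ as $K\to\infty$.
\end{theorem}

\begin{IEEEproof}
\emph{Lower bound.} Let $\ell=\lceil\ln K\rceil$ and $n=2\ell$, with $K$ large. With probability
\[
\gamma=\frac{1-e^{-\delta}}{1-e^{-n}/\binom Wn}\in(1-e^{-\delta},1),
\]
let the idle labels form a uniformly random set of size $n$. Otherwise let all channels be busy. This law is exchangeable and feasible. By the choice of $\gamma$, for any policy and any $\theta>0$,
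\begin{equation}\label{eq:count}
\E e^{-\theta R}\le e^{-\delta}\iff\sum_{|I|=n}e^{-\theta R(I)}\le e^{-n},
\end{equation}
where $R(I)$ is the service when $I$ is the set of idle labels.

Let $\bG$ stop as soon as $uN_u^2\ge\ell^3$. Its threshold rises as time runs out, contrary to a staircase. On $I=\{u_1>\cdots>u_n\}$, it stops at $u_j$ for the least $j$ with $j^2u_j\ge\ell^3$. Since $u_\ell>\ell$, we have $j\le\ell$. Put $z=\sqrt{u_j/\ell}$. Then $z\ge\ell/j\ge1$ and
\[
R_\bG(I)=j\ell z^2\ge\ell^2z .
\]

Let $\phi(u)=\min\{1,(\ell/u)^2\}$, so that $\sum_{u\ge1}\phi(u)\le2\ell=n$. For $i<j$ we have $u_i<\ell^3/i^2$, so $\phi(u_i)\ge(i/\ell)^4$. For $i\ge j$ we have $\phi(u_i)\ge z^{-4}$. Using $\ell!\ge(\ell/e)^\ell$ and $\ln z\le z-1$,
\[
\prod_{u\in I}\phi(u)\ge\Big(\frac{\ell!}{\ell^\ell}\Big)^4z^{-8\ell}
\ge e^{4\ell-8\ell z}\ge e^{2n-16R_\bG(I)/n}.
\]
Summing over $I$ gives
\[
\sum_{|I|=n}e^{-16R_\bG(I)/n}\le e^{-2n}\frac{n^n}{n!}\le e^{-n}.
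\]
By \eqref{eq:count}, $\vartheta(R_\bG)\le16/n$.

Now take any staircase $\bD$, and put $j=\min\{b_n-1,n\}$ and $\beta=(W-n)/n$. Consider the sets $I$ that consist of the labels $1,\ldots,n-j$ and any $j$ labels above $n$. There are $\binom{W-n}{j}\ge\beta^j$ of them.

On these sets, $\bD$ does not stop at any $u>n$, because there $N_u\le j<b_n\le b_u$. It stops with at most $j+1$ idle channels, because either $j=n$, or $b_u\le j+1$ for all $u\le n$. Hence $R_\bD(I)\le n(j+1)$. At $\theta=(\ln\beta)/n$, the sum in \eqref{eq:count} is therefore at least
\[
\beta^j\beta^{-(j+1)}=1/\beta>e^{-n}.
\]
So $\vartheta(R_\bD)\ge(\ln\beta)/n$, and $L\ge(\ln\beta)/16$. Finally, $\ln\beta\sim\ln K$.

\emph{Upper bound.} Let $\rho=16\ln(21K)$ and $\theta=\vartheta(R^*)$. Let $\E_n$ denote expectation when the idle labels form a uniformly random set of size $n$. Every exchangeable law is a mixture of these laws. It thus suffices to find one $v$ such that
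\begin{equation}\label{eq:goal}
\E_ne^{-\rho\theta R_v}\le\E_ne^{-\theta R^*}\quad\text{for }n=1,\ldots,W,
\end{equation}
the case $n=0$ being trivial.

We use \cite[Theorem 4]{Hoeffding}: the expectation of a continuous convex function of a sample sum is no larger for sampling without replacement than for sampling with replacement. Here we sample $n$ labels and count those that are at least $v$. With $f=(v-1)/W$, Lemma~\ref{lem:basic}(b) then gives
\begin{equation}\label{eq:hoeff}
\E_ne^{-\rho\theta R_v}\le\big(f+(1-f)e^{-\rho\theta v}\big)^n .
\end{equation}

Suppose first that $\theta W\le1$. Take $v=\lceil W/8\rceil$, so that $f\le1/8$. The function
\[
x\mapsto x+\ln\big(\tfrac18+\tfrac78e^{-\rho x/8}\big)
\]
is convex, vanishes at $0$, and is negative at $1$ because $\rho\ge16$. It is therefore nonpositive at $x=\theta W$, so \eqref{eq:hoeff} is at most $e^{-\theta Wn}$. As $R^*\le Wn$, this proves \eqref{eq:goal}.

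Suppose now that $\theta W>1$, and take $v=\lceil1/(16\theta)\rceil\le W$. We distinguish two ranges of $n$.

If $n\le1/\theta$, then $\theta\le1$, and $h=\lfloor1/\theta\rfloor$ satisfies $n\le h\le W$ and $1/2\le\theta h\le1$. When $U\le h$ we have $R^*\le nh$. The bounds $(a/n)^n\le\binom an\le(ea/n)^n$ give
\[
\E_ne^{-\theta R^*}\ge\frac{\binom hn}{\binom Wn}e^{-\theta nh}
\ge\Big(\frac{\theta h\,e^{-\theta h-1}}{\theta W}\Big)^n\ge(9\theta W)^{-n},
\]
since $xe^{-x-1}\ge\frac12e^{-3/2}>\frac19$ on $[\frac12,1]$. The base in \eqref{eq:hoeff} is at most
\[
\frac1{16\theta W}+\frac1{21K}\le\Big(\frac1{16}+\frac1{21}\Big)\frac1{\theta W}<\frac1{9\theta W},
\]
so \eqref{eq:goal} holds.

If $n>1/\theta$, then $n>16(v-1)$, so $N_v\ge n-v+1\ge v$. By Lemma~\ref{lem:basic}(c), $R_v\ge m(n)$. The event $U=n$ has probability at least $W^{-n}$, so Lemma~\ref{lem:basic}(a) gives
\[
\E_ne^{-\theta R^*}\ge W^{-n}e^{-\theta m(n)}\ge e^{-\rho\theta m(n)} .
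\]
The last step uses $(\rho-1)\theta m(n)\ge(\rho-1)n/4\ge n\ln W$. Again \eqref{eq:goal} holds.
\end{IEEEproof}

In both examples so far, the better policy $\bG$ was itself a matrix policy, so only monotonicity failed. Under arbitrary dependence, the reduction in \cite{VA} from relaxed policies to matrices fails too. In the worst case, allowing all matrices improves on a single staircase by at most an additive constant.

\begin{theorem}\label{th:all}
For all $K\ge7$ and $\delta>0$,
\[
\tfrac12\sqrt{K-3}\ \le\ \Gamma_{\rm all}\ \le\ \tfrac12\sqrt K+1 .
\]
The upper bound is attained by one staircase that depends only on $K$. The lower bound holds over laws with equal idle probabilities, even if the numerator of \eqref{eq:loss} is minimized over all matrix policies and all fixed sensing orders.
\end{theorem}

\begin{IEEEproof}
\emph{Lower bound.} Put $\rho=\frac12\sqrt{K-3}\ge1$ and $B=m(W-1)$. Since $W-1\ge2\sqrt{W-2}=4\rho$, we have
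\[
B\ge W(W-1)/4\ge\rho W .
\]
Let $\bG$ sense in the original order. If $\ch_1,\ch_2,\ch_3$ are busy, idle and busy, respectively, it stops after $\ch_3$ and serves $K-3=4\rho^2$ packets. In all other cases it follows $\bT_1$. Call a pattern $x$ \emph{nonzero} if it has an idle channel, and for such $x$ let
\[
g(x)=\min\{R_\bG(x),B\}\ge1 .
\]

We claim that for every matrix policy $\bD$, used with any fixed order, there is a nonzero $x$ such that
\begin{equation}\label{eq:witness}
\rho R_\bD(x)\le g(x).
\end{equation}
Let $\mathbf e_i$ be the pattern in which only $\ch_i$ is idle. As $g(\mathbf e_2)=4\rho^2$, we can take $x=\mathbf e_2$ if $R_\bD(\mathbf e_2)\le4\rho$.

Otherwise, $\bD$ stops on $\mathbf e_2$ with one idle channel and $v>4\rho$ slots left. Let $y=\mathbf e_1$ if $\ch_1$ has been sensed by that time, and $y=\mathbf e_2$ if not. On $y$, the policy either reaches the same state $(v,1)$ and stops, or stops earlier. So it stops in a state $(v',s)$ with $v'\ge v$ and $s\le1$.

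Let $x$ agree with $y$ on the channels sensed in this run, and let the other $v'-1$ channels be idle. Then $R_\bD(x)=sv'$, and $\ch_1$ is idle in $x$ for either choice of $y$. If $s=0$, \eqref{eq:witness} is immediate. If $s=1$, then $x$ has $v'$ idle channels and $\bG$ follows $\bT_1$ on it. Lemma~\ref{lem:basic}(c) gives
\[
g(x)\ge\min\{v'^2/4,B\}\ge\rho v',
\]
which proves the claim.

We now construct one law under which every such $x$ matters. Let $\alpha=(1-e^{-\delta})2^{-W}/K$, and let $t$ be large. Give the all-busy pattern the mass $P_0=e^{-\delta}-2e^{-tB}>0$. Give each nonzero $x$ the mass $\alpha e^{-t(B-g(x))}$. These latter masses have total $\mu\le(1-e^{-\delta})/K$; let $\mu_i\le\mu$ be the part in which $\ch_i$ is busy.

The unassigned mass is $r=1-P_0-\mu\ge W\mu$. Put $\kappa=(r+\sum_i\mu_i)/W\ge\mu$. For each $i$, add the mass $\kappa-\mu_i\ge0$ to the pattern in which only $\ch_i$ is busy. This uses up exactly $r$. The resulting law is feasible, and each channel is busy with the same probability $P_0+\kappa$.

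On a pattern with only one busy channel, $\bG$ follows $\bT_1$ and serves at least $B$ packets. Hence
\[
\E e^{-tR_\bG}\le P_0+\alpha2^We^{-tB}+re^{-tB}\le e^{-\delta},
\]
and $\vartheta(R_\bG)\le t$. For any order and any matrix policy with $\theta=\vartheta(R_\bD)<\infty$, the pattern in \eqref{eq:witness} gives
\[
e^{-\delta}=\E e^{-\theta R_\bD}\ge P_0+\alpha e^{-tB}e^{g(x)(t-\theta/\rho)} .
\]
Thus $g(x)(t-\theta/\rho)\le\ln(2/\alpha)$. Since $g(x)\ge1$, we get $\theta\ge\rho(t-\ln(2/\alpha))$. Dividing by $t$ and letting $t\to\infty$ proves the lower bound.

\emph{Upper bound.} Take $v=\lfloor2\sqrt K\rfloor-1$, so that $m(v)\le(v+1)^2/4\le K$. We show that $R^*\le(K/v)R_v$ for every pattern.

Suppose that $N_v\ge1$. For $u\ge v$ we have $uN_u\le KN_v$. For $u<v$,
\[
uN_u\le u(N_v+v-u)\le u(v+1-u)N_v\le KN_v .
\]
Lemma~\ref{lem:basic}(b) now gives the bound. If instead $1\le U<v$, then parts (a) and (b) give
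\[
\frac{R^*}{R_v}\le\frac{(U+1)^2}{4U}\le\frac{(v+1)^2}{4v}\le\frac Kv .
\]
If $U=0$, both services vanish. It follows that
\[
\overline L\le K/v\le K/(2\sqrt K-2)\le\tfrac12\sqrt K+1,
\]
as required.
\end{IEEEproof}

The upper bounds yield a simple algorithm: compute $\vartheta(R_v)$ for $v=1,\ldots,W$ and output the policy $\bT_v$ with the smallest value. It needs no knowledge of the arrival process. Its worst-case loss matches that of the exhaustive staircase search in \cite[Algorithm A]{VA}, to within a factor $1+o(1)$ for independent or arbitrary channels and to within a constant factor for exchangeable channels.

\section{Results and Discussion}\label{sec:results}
The failure of staircases is already visible at $K=10$, the period length used in the experiment of \cite{VA}. Suppose that, with equal probabilities, either only $\ch_1$ is idle or exactly $\ch_5,\ldots,\ch_9$ are idle. Consider the policy that stops after $\ch_1$ if it is idle, and otherwise stops at the third idle channel. It serves $9$ packets in every period. A staircase with $b_5=1$ serves $5$ packets in the second case, and one with $b_5\ge2$ serves at most $4$ in the first. So every staircase has mean service at most $7$. With $8$ arrivals per period, every staircase leaves the queue unstable, while the policy above builds no backlog.

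Instability also occurs with independent channels. Let $\ch_1$ be idle with probability $1/2$, let $\ch_7,\ch_8,\ch_9$ always be idle, and let the others be busy. The policy $\bG$ from the proof of Theorem~\ref{th:ind} has mean service $(9+4)/2=6.5$. A staircase has mean service at most $(9+3)/2=6$ if $b_3=1$, and at most $(6+4)/2=5$ otherwise.

Three qualifications should be kept in mind. First, the loss in Theorem~\ref{th:ind} disappears if the independent channels are sensed in decreasing order of idle probability. Indeed, for fixed $\theta$, stopping in state $(u,s)$ with $u\ge2$ is at least as good as sensing exactly one more channel if and only if
\[
1-e^{-\theta s}\ge p_{u-1}\big(1-e^{-\theta(u-1)}\big).
\]
When $p_1\le\cdots\le p_W$, this condition persists as $s$ grows and $u$ falls. This is the classical monotone case of optimal stopping \cite{CRS}: over a finite horizon, it is then optimal to stop when the condition first holds. Waiting for $s\ge1$ costs nothing, and the resulting rule is a staircase. No such reordering removes the losses in Theorems~\ref{th:ex} and~\ref{th:all}.

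Second, large losses require that sensing all channels would fill most of the period. For a general $W<K$, sensing all channels serves at least $(1-W/K)R^*$ packets, so $L\le K/(K-W)$.

Third, these are worst-case results, and the laws in the lower bounds are tuned to $\delta$. In Theorem~\ref{th:ind}, the first channel is busy with probability just above $e^{-\delta}$. In Theorems~\ref{th:ex} and~\ref{th:all}, all channels are busy with probability just below $e^{-\delta}$. We make no claim about the size of the loss on measured spectrum.

\section{Conclusion}\label{sec:conclusion}
Staircase policies are optimal for i.i.d.\ channels, but neither independence nor exchangeability alone keeps them within a constant factor of the optimum. For $K-1$ channels in a prescribed order and a fixed delay exponent, we determined their worst-case loss in admissible traffic. It has order $(K/\ln K)^{1/3}$ for independent channels and $\sqrt K$ for arbitrary channels, with exact leading constants in both cases, and order $\ln K$ for exchangeable channels. A search over $K-1$ explicit policies attains these guarantees. The leading constant for exchangeable channels remains open.

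\end{document}
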